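\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Ag}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\tv}{tv}

\title{Polarization under Confirmation Bias and Dynamic Influence:\\
A Sharp Threshold for Equivalence with DeGroot Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alvim, Amorim, Knight, Quintero and Valencia proved that a non-radical society
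under confirmation bias reaches consensus on a fixed strongly connected
influence graph, and deduced necessary conditions for polarization to persist.
We allow an arbitrary sequence of influence graphs and obtain a necessary and
sufficient condition. Their biased agents reach consensus, from every starting
time and all initial beliefs that do not include both $0$ and $1$, if and only
if unbiased DeGroot agents do.
We also determine which confirmation biases have this property. Suppose that an
opinion at distance $u$ is weighted by $1-\omega(u)$, where $\omega$ is
continuous and non-decreasing, $\omega(0)=0$, and $\omega(u)<1$ for $u<1$. For
$n\ge3$ agents, the equivalence holds on every sequence of graphs exactly when
$\int_0^1\omega(u)\ln^{n-3}(1/u)\,du/u$ is finite. If the integral diverges,
the bias can create polarization when $n$ is even, and can create consensus
when $n$ is odd.
\end{abstract}

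\section{Introduction}

People discount opinions that are far from their own, and this
\emph{confirmation bias} is often blamed for polarization in social networks.
To test the claim in a model, one can fix who listens to whom and compare a
biased society with an unbiased one.

Alvim et al.~\cite{AAKQV23} introduced a model suited to this comparison.
Beliefs lie in $[0,1]$ and are averaged as in DeGroot's model~\cite{DeG74},
except that an opinion at distance $u$ has its weight multiplied by $1-u$.
Their convergence theorem states that on a fixed strongly connected graph the
agents reach consensus, unless all of them start at $0$ or $1$. Their theorem on
conditions for polarization follows from it: apart from two degenerate cases,
persistent polarization requires a graph that is unbalanced or disconnected.
For fixed graphs, consensus was later characterized in terms of source
components~\cite{AGKV24}.

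Influence that changes over time and sequential communication are both left as
future work in~\cite{AAKQV23}. For these settings there are sufficient
conditions for consensus, based on connectivity, balance or
fairness~\cite{Mor05,HT13,ABDV24,Gen26}. They leave open whether some pattern
of communication brings unbiased agents to consensus while keeping biased agents
apart.

\subsubsection*{Our approach}
We let the influence graph be arbitrary at every step, and compare the biased
update directly with the classical one. The proof in~\cite{AAKQV23} rests on a
positive lower bound for the confirmation-bias factor. Such a bound is not
enough here, since a factor that always lies in $[0.99,1]$ can polarize four
agents who would otherwise agree (Example~\ref{ex:faint}). What matters is how
fast the discount vanishes at small disagreements, in relation to the number of
agents. We follow a belief backwards in time along a random walk, and bound the
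accumulated effect of the bias by an inequality for processes that take few
values at each time. A matching construction uses each additional agent to
amplify the bias once more.

\subsubsection*{Main Contributions}
Call a sequence of influence graphs \emph{consensual} for an update if it leads
to consensus from every starting time and all initial beliefs that do not
include both $0$ and $1$. Let the confirmation-bias factor be $1-\omega(u)$,
where $\omega$ is a discount in the sense of Definition~\ref{def:update}. For
$n\ge3$ put
\begin{equation}\label{eq:J}
J_n(\omega)=\int_0^1\frac{\omega(u)}{u}\,\ln^{n-3}\frac1u\,du .
\end{equation}
\begin{enumerate}
\item If $J_n(\omega)<\infty$, the biased and classical updates have the same
consensual sequences on $n$ agents (Theorem~\ref{thm:main}). This covers the
bias $\omega(u)=u$ of~\cite{AAKQV23} for every $n$. No connectivity, balance, or
lower bound on positive influences is assumed. The resulting conditions for
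polarization (Theorem~\ref{thm:cond}) contain those of~\cite{AAKQV23} and have a
converse.
\item The condition is sharp for every $n\ge3$. If $J_n(\omega)=\infty$, some
sequence is consensual only for the classical update when $n$ is even, and only
for the biased update when $n$ is odd.
\item Consequently, a bias preserves consensus in societies of all sizes if and
only if $\omega(u)$ vanishes at $0$ faster than every power of $1/\ln(1/u)$
(Corollary~\ref{cor:all}). With three agents every discount preserves consensus
(Proposition~\ref{prop:three}).
\end{enumerate}

\subsubsection*{Organization}
Section~\ref{sec:model} defines the model and Section~\ref{sec:example} gives an
example. The threshold is developed in Section~\ref{sec:conv} and applied to
polarization in Section~\ref{sec:cond}. Sections~\ref{sec:related}
and~\ref{sec:concl} discuss earlier work and open cases. All proofs are in
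Appendix~\ref{app}.

\section{The Model}\label{sec:model}

We use the model of~\cite{AAKQV23}, with a time-dependent graph and a general
confirmation-bias factor.

\subsection{Static Elements of the Model}
There is a set $\Ag=\{0,\dots,n-1\}$ of $n\ge3$ agents (for $n=2$ see
Remark~\ref{rem:general}). A \emph{belief configuration} is a vector
$B\in[0,1]^{\Ag}$, and its \emph{spread} is $\spr(B)=\max B-\min B$. An agent is
\emph{radical} if its belief is $0$ or $1$.

Divide $[0,1]$ into finitely many intervals of positive length, at least two,
called \emph{bins}. Their endpoints in $(0,1)$ are the \emph{borderline points}.
The Esteban--Ray polarization~\cite{ER94} of $B$ is, up to a positive constant,
\[
\rho(B)=\sum_{p,q}\pi_p^{1+\alpha}\pi_q\,|y_p-y_q|,
\]
where $\pi_p$ is the fraction of agents in bin $p$, $y_p$ is the midpoint of that
bin, and $\alpha>0$. We use only two facts: $\rho$ takes finitely many values,
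and it is zero exactly when all agents share a bin.

\subsection{Dynamic Elements of the Model}
A \emph{dynamic influence} is any sequence $\I=(\I^t)_{t\ge0}$ of maps
$\Ag\times\Ag\to[0,1]$ with $\I^t_{i,i}=1$. Here $\I^t_{j,i}$ is the influence
of $j$ on $i$ at time $t$. Let $\Ag_i^t=\{j:\I^t_{j,i}>0\}$, and define
stochastic matrices by
\[
W^t_{ij}=\frac{\I^t_{j,i}}{|\Ag_i^t|}\quad(j\ne i),\qquad
W^t_{ii}=1-\sum_{j\ne i}W^t_{ij}\ \ge\ \frac1n .
\]

\begin{defi}[Discount and Update]\label{def:update}
A \emph{discount} is a continuous non-decreasing function
$\omega:[0,1]\to[0,1]$ with $\omega(0)=0$ and $\omega(u)<1$ for $u<1$. An
\emph{$\omega$-run} from time $s$ is a sequence $(B^t)_{t\ge s}$ of
configurations with
\begin{equation}\label{eq:update}
B_i^{t+1}=B_i^t+\sum_jW_{ij}^t\,\beta^t_{ij}\,d^t_{ij},\qquad
d^t_{ij}=B_j^t-B_i^t,\qquad \beta^t_{ij}=1-\omega(|d^t_{ij}|).
\end{equation}
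\end{defi}

The update of~\cite{AAKQV23} is the case of constant $\I^t$ and $\omega(u)=u$.
The \emph{classical} update is the case $\omega=0$. It is linear:
$B^T=P^{T,s}B^s$, where $P^{T,s}=W^{T-1}\cdots W^s$.

In~\eqref{eq:update}, $B_i^{t+1}$ is a convex combination of the beliefs at time
$t$, with weight at least $1/n$ on $B_i^t$. Hence $\min B^t$ is non-decreasing
and $\max B^t$ is non-increasing. We call their limits $L$ and $U$ the
\emph{extreme limits} of the run. The run \emph{reaches consensus} if $L=U$.

\begin{defi}[Consensual and Polarizing Influence]
A dynamic influence is
\begin{itemize}
\item \emph{$\omega$-consensual} if every $\omega$-run with initial spread below
$1$, from any starting time, reaches consensus;
\item \emph{ergodic} if it is consensual for the classical update;
\item \emph{$\omega$-polarizing} if for every $c>0$ some $\omega$-run with
initial spread below $1$ has $\min B^t\le c$ and $\max B^t\ge1-c$ throughout.
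\end{itemize}
\end{defi}

Ergodicity has its usual meaning~\cite{CS77}: for every $s$, the product
$P^{T,s}$ tends to a matrix with equal rows. It depends on the graphs alone, and
not on beliefs or bias. An $\omega$-polarizing influence is clearly not
$\omega$-consensual. Runs of spread $1$ are treated in Section~\ref{sec:cond}.

\section{Running Example}\label{sec:example}

Say that $i$ \emph{listens to} $j$ at time $t$ if $\I^t_{j,i}=1$ and all other
influences between distinct agents are zero. If the two beliefs are at distance
$d$, this step changes the distance to $d\,(1+\omega(d))/2$.

\begin{exa}[A Faint Bias]\label{ex:faint}
For $\gamma>0$ let $\omega_\gamma(u)=\frac1{100}\ln^{-\gamma}(e/u)$, with
$\omega_\gamma(0)=0$. This bias never removes more than one percent of a weight.

Suppose that agents $i$ and $j$ are at distance $d_0\in(0,1)$. An intermediary
$h$ starts with the belief of $j$ and listens to $i$ for $\nu$ steps. If $d_p$
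is the distance between $h$ and $i$ after $p$ steps, then
\[
d_\nu=2^{-\nu}d_0\prod_{p<\nu}\bigl(1+\omega(d_p)\bigr).
\]
If $i$ now adopts the belief of $h$, it moves by $d_\nu$ towards $j$. Without
bias it would move by $2^{-\nu}d_0$. The product stays bounded in $\nu$ for
$\omega(u)=u$, but is unbounded for $\omega_1$. Thus an intermediary can turn a
faint bias into an arbitrarily large change of effective influence.

Theorem~\ref{thm:main} shows how far this effect goes. We have
$J_n(\omega_\gamma)<\infty$ exactly when $n<\gamma+2$. So some ergodic influence
on four agents is $\omega_1$-polarizing, although it is consensual for the bias
$\omega(u)=u$. The discount $\omega_{10}$ preserves consensus on every ergodic
influence with at most eleven agents, but not with twelve.
\end{exa}

\section{Belief Convergence under Dynamic Influence}\label{sec:conv}

\subsection{Processes with Few Values}
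A belief followed backwards along a random walk takes at most $n$ values at each
time. We first show that such a process cannot oscillate much, however long it
runs.

Let $(M_r)_{0\le r\le R}$ take values in $[0,1]$ and be adapted to a filtration
$(\F_r)$ on a finite probability space with no null points. Its absolute drift
is $a_r=|\E[M_{r+1}-M_r\mid\F_r]|$. Put
$\psi_\delta(x)=|x|\,\one\{|x|>\delta\}$. An \emph{interval} $[\sigma,\tau]$ is
a pair of stopping times $\sigma\le\tau\le R$. Its \emph{cost} and its
\emph{$\delta$-variation} are
\[
N[\sigma,\tau]=\E|M_\tau-M_\sigma|+\E\sum_{\sigma\le r<\tau}a_r,\qquad
V_\delta[\sigma,\tau]=\E\sum_{\sigma\le r<\tau}\psi_\delta(M_{r+1}-M_r).
\]
The interval has \emph{width at most $k$} if, for every atom $F$ of $\F_\sigma$
and every $r$, the variable $M_r$ takes at most $k$ values on
$F\cap\{\sigma<r<\tau\}$. It is \emph{rooted} if $\sigma=0$ and $\F_0$ is
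trivial. For a real sequence $z$, write $\tv(z)=\sum_r|z_{r+1}-z_r|$.

Cutting an interval at the visits to a few deterministic sequences increases
its cost by a controlled amount.

\begin{lem}[Cutting]\label{lem:cut}
Let $[0,\tau]$ be rooted and let $z^1,\dots,z^G$ be deterministic sequences. Put
$\tau_0=0$ and
$\tau_{p+1}=\tau\wedge\inf\{r>\tau_p:M_r\in\{z_r^1,\dots,z_r^G\}\}$. Then
\[
\sum_pN[\tau_p,\tau_{p+1}]\le(G+2)\,N[0,\tau]+2\sum_{j=1}^G\tv(z^j).
\]
\end{lem}

While the interval is likely to continue, averages of quantiles provide
sequences that remove one possible value at every time.

\begin{lem}[Width Reduction]\label{lem:width}
Let $[0,\tau]$ be rooted and of width at most $k\ge1$. Suppose that, for some
integer $\mu$, we have $\tau\le\mu$ and $\Prob(\tau>r)\ge1/2$ for all $r<\mu$.
Then $[0,\tau]$ can be cut into consecutive intervals of width at most $k-1$
whose costs sum to at most $134k^2N[0,\tau]$.
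\end{lem}

Dropping the assumption on $\tau$ costs one logarithm for each value removed.

\begin{thm}[Variation Bound]\label{thm:var}
Let $0<\delta\le1$, $\ell(\delta)=1+\ln(2/\delta)$ and $C_k=806^k(k!)^2$. Every
interval of width at most $k$ satisfies
\[
V_\delta[\sigma,\tau]\le C_k\,\ell(\delta)^k\,N[\sigma,\tau].
\]
\end{thm}

\subsection{Comparing Biased and Classical Runs}
We apply the variation bound to a walk that takes the bias into account on large
disagreements and ignores it on small ones. Parts (a) and (c) below relate this
walk to the biased run and to the classical run, respectively.

\begin{lem}[Comparison]\label{lem:comp}
Let $J_n(\omega)<\infty$, $D<1$ and $0<\eps\le1$. There is a constant
$K=K(n,\omega,D,\eps)>0$ with the following property. Take any dynamic
influence, an $\omega$-run with $\spr(B^s)\le D$, a time $T\ge s$ and an agent
$i$. Then there are a random agent $X$ and a random variable $H\ge0$ such that,
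with
\[
\Gamma=\E|B_X^s-B_i^T|+\spr(B^s)-\spr(B^T),
\]
\begin{enumerate}
\item[(a)] $|\E B_X^s-B_i^T|\le\eps\,\Gamma$;
\item[(b)] $\E H\le K\,\Gamma$;
\item[(c)] $P^{T,s}_{ij}\ge\E\bigl[e^{-H}\one\{X=j\}\bigr]$ for every agent $j$.
\end{enumerate}
\end{lem}

Since $K$ does not depend on $T-s$, limiting behavior transfers in both
directions.

\begin{prop}[Transfer]\label{prop:transfer}
If $J_n(\omega)<\infty$, then every ergodic influence on $n$ agents is
$\omega$-consensual, and every non-ergodic one is $\omega$-polarizing.
\end{prop}

\begin{rem}\label{rem:general}
The proofs of Lemma~\ref{lem:comp} and Proposition~\ref{prop:transfer} use only
the inequalities $1-\omega(|d^t_{ij}|)\le\beta^t_{ij}\le1$. They therefore cover
factors that vary within these bounds with the pair of agents and with time.
They also cover $n=2$ with any discount, since the series~\eqref{eq:series} then
telescopes.
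\end{rem}

\subsection{Amplifying the Bias}
For the converse we nest the construction of Example~\ref{ex:faint}. We
temporarily allow an ideal step in which $i$ \emph{copies} $j$, that is, $B_i$
is replaced by $B_j$. In the final construction each copy is replaced by
finitely many listening steps.

\begin{defi}[Moves]
A \emph{level-$0$ move} of $i$ towards $j$ is one step in which $i$ listens to
$j$. Given a level-$k$ move and an integer $\nu\ge1$, a \emph{level-$(k+1)$
move} of $i$ towards $j$ uses distinct further agents $h_1,\dots,h_{k+1}$ as
\emph{helpers}. First $h_{k+1}$ copies $j$. Then $h_{k+1}$ makes the level-$k$
move towards $i$ a total of $\nu$ times, with helpers $h_1,\dots,h_k$. Finally
$i$ copies $h_{k+1}$.
\end{defi}

A move changes only the beliefs of $i$ and the helpers. Let $d=|B_i-B_j|<1$.
Whatever the helpers initially believe, $i$ advances towards $j$ by an amount
$\lambda d$ under the classical update and $f(d)$ under the biased one. At level
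$0$ we have $\lambda=1/2$ and $f(d)=d(1-\omega(d))/2$, and each new level
applies the transformation
\begin{equation}\label{eq:rec}
(\lambda,f)\longmapsto\bigl((1-\lambda)^\nu,\ (\mathrm{id}-f)^{\circ\nu}\bigr),
\end{equation}
where ${\circ\nu}$ denotes $\nu$-fold iteration. By induction, $0<\lambda<1$,
the function $f$ is continuous, $0<f(d)<d$ on $(0,1)$, and
\begin{equation}\label{eq:sign}
f(d)\le\lambda d\ \text{ at even levels},\qquad
f(d)\ge\lambda d\ \text{ at odd levels}.
\end{equation}
The \emph{distortion} of the move is $\Delta(d)=|\ln(f(d)/(\lambda d))|$.

\begin{lem}[Amplification]\label{lem:amp}
If $J_n(\omega)=\infty$, then for every integer $m\ge3$ some level-$(n-2)$ move
has $\Delta(d)\ge m$ for all $d\in[1/m,1-1/m]$.
\end{lem}

\subsection{The Threshold}
Repeating moves of growing distortion separates the two updates. Together with
Proposition~\ref{prop:transfer}, this gives our main result.

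\begin{thm}[Consensus Threshold]\label{thm:main}
Let $n\ge3$ and let $\omega$ be a discount. The $\omega$-consensual influences
on $n$ agents are exactly the ergodic ones if and only if $J_n(\omega)<\infty$.
More precisely:
\begin{enumerate}
\item If $J_n(\omega)<\infty$, every ergodic influence is $\omega$-consensual
and every other influence is $\omega$-polarizing.
\item If $J_n(\omega)=\infty$ and $n$ is even, some ergodic influence is
$\omega$-polarizing.
\item If $J_n(\omega)=\infty$ and $n$ is odd, some non-ergodic influence is
$\omega$-consensual.
\end{enumerate}
In (2) and (3), each step consists of one agent listening to one other agent.
\end{thm}

\begin{cor}[Societies of All Sizes]\label{cor:all}
For a discount $\omega$, the following are equivalent:
\begin{enumerate}
\item for every $n\ge3$, every ergodic influence is $\omega$-consensual;
\item for every $n\ge3$, every $\omega$-consensual influence is ergodic;
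\item $\omega(u)\ln^k(1/u)\to0$ as $u\to0$, for every $k$.
\end{enumerate}
\end{cor}

The distinction between parts (2) and (3) of the theorem cannot simply be
dropped.

\begin{prop}[Three Agents]\label{prop:three}
For $n=3$, every ergodic influence is $\omega$-consensual for every discount
$\omega$.
\end{prop}

\section{Conditions for Polarization}\label{sec:cond}

We now allow arbitrary initial beliefs and return to the measure $\rho$.

\begin{thm}[Conditions for Polarization under Dynamic Influence]\label{thm:cond}
Let $J_n(\omega)<\infty$, as is the case for $\omega(u)=u$. If $\rho(B^t)$ does
not tend to $0$ along an $\omega$-run, then at least one of the following holds:
\begin{enumerate}
\item $\I$ is not ergodic;
\item one agent holds belief $0$ and another holds belief $1$ throughout the
run;
\item all beliefs converge to the same borderline point.
\end{enumerate}
Conversely, if $\I$ is not ergodic, then some $\omega$-run, from some starting
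time, satisfies $\inf_t\rho(B^t)>0$ and neither (2) nor (3).
\end{thm}

For $\omega(u)=u$, condition (2) can be read off the graphs and the initial
beliefs. By~\eqref{eq:update}, agent $i$ is radical at time $t+1$ exactly when
every agent in $\Ag_i^t$ is radical at time $t$, and it then keeps its belief.
So (2) says that two agents with initial beliefs $0$ and $1$ are never reached,
along influences taken in chronological order, from a non-radical agent.

Suppose in addition that $\I^t$ is constant and strongly connected. Then $W^t$
is a fixed irreducible matrix with positive diagonal, so $\I$ is ergodic.
Moreover, (2) forces every agent to be radical. Since balanced weakly connected
graphs are strongly connected~\cite{AAKQV23}, we recover the convergence theorem
and the conditions for polarization of that paper.

The first assertion of Theorem~\ref{thm:cond} also applies when the graphs are
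produced by a rule that reacts to beliefs, for example by strengthening ties
between agents who agree. One takes $\I$ to be the sequence of graphs that
actually occurred. Outside cases (2) and (3), such a rule can sustain
polarization only by producing graphs that could also keep unbiased agents
apart.

\section{Related Work}\label{sec:related}

\subsection{Comparison with Earlier Consensus Theorems}
The closest work is~\cite{AAKQV23} and its sequel~\cite{AGKV24}. The sequel
treats continuous ``receptive-resistant'' biases on any fixed graph, and shows
that consensus holds exactly when all source components converge to one value.
Broader biases are studied in~\cite{PRTV24}, and asynchronous communication
under fairness assumptions in~\cite{ABDV24}. The recent paper~\cite{Gen26}
proves consensus results under changing influence, bias and partial synchrony by
showing that the matrices along a run are weakly ergodic. Our criterion concerns
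the \emph{unbiased} matrices, and is necessary as well as sufficient.

Standard sufficient conditions for time-varying averaging include uniform
connectivity~\cite{Mor05} and cut-balance with persistent
connectivity~\cite{HT13}; see~\cite{PCC20} for a survey. These two conditions
survive the multiplication of off-diagonal weights by factors in $[b,1]$, for
any $b>0$. By Example~\ref{ex:faint}, no sufficient condition with that
invariance covers all ergodic influences. Ergodicity is also preserved by
summable perturbations of the matrices~\cite{TN12}. In a polarized run, however,
the perturbation caused by the bias need not even tend to zero.

\subsection{Other Related Work}
\subsubsection*{The coin problem}
Brody and Verbin~\cite{BV10} and Steinberger~\cite{Ste13} studied how small a
bias in a coin can be detected by a branching program of bounded width. Steinke,
Vadhan and Wan~\cite{SVW17} bounded the first-level Fourier weight of a
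read-once program of width $w$ and length $R$ by $O(\log R)^{w-2}$.
Theorem~\ref{thm:var} is an analogue of their bound that allows drift and
replaces the length by the reciprocal of the jump size. The exponent and the
strategy of reducing the width by one come from this literature, although our
proof uses stopping times and quantiles in place of random restrictions. Our
nested moves are modeled on the alternating AND/OR trees used there to amplify a
bias.

\subsubsection*{Non-homogeneous chains}
Martingales with boundedly many values at each time are central to Sonin's
decomposition--separation theorem~\cite{Son08}, which Bolouki and
Malham\'e~\cite{BM16} applied to linear consensus. The backward walk is
standard, and our cutting sequences are similar in spirit to Sonin's barriers.

\section{Conclusions and Future Work}\label{sec:concl}

Apart from permanently radical agents, the confirmation bias of Alvim et al.\
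does not change which communication patterns guarantee consensus. For a general
discount and $n\ge3$ agents, the same is true exactly when $J_n(\omega)<\infty$.

One refinement remains open. Suppose that $n\ge4$ and
$J_{n-1}(\omega)<\infty=J_n(\omega)$. Theorem~\ref{thm:main} shows that one of
the two implications between ergodicity and $\omega$-consensus fails, according
to the parity of $n$. We have not determined whether the other still holds, as
it does for three agents.

\begin{thebibliography}{AAKQV23}

\bibitem[AAKQV23]{AAKQV23}
M.~S. Alvim, B.~Amorim, S.~Knight, S.~Quintero, and F.~Valencia.
A formal model for polarization under confirmation bias in social networks.
\emph{Logical Methods in Computer Science}, 19(1):18:1--18:38, 2023.

\bibitem[ABDV24]{ABDV24}
J.~Aranda, S.~Betancourt, J.~F. D\'iaz, and F.~Valencia.
Fairness and consensus in an asynchronous opinion model for social networks.
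In \emph{CONCUR}, 2024.

\bibitem[AGKV24]{AGKV24}
M.~S. Alvim, A.~Gaspar da Silva, S.~Knight, and F.~Valencia.
A multi-agent model for opinion evolution under cognitive biases.
arXiv:2402.17615, 2024.

\bibitem[BM16]{BM16}
S.~Bolouki and R.~P. Malham\'e.
Consensus algorithms and the decomposition-separation theorem.
\emph{IEEE Transactions on Automatic Control}, 61, 2016.

\bibitem[BV10]{BV10}
J.~Brody and E.~Verbin.
The coin problem and pseudorandomness for branching programs.
In \emph{FOCS}, 2010.

\bibitem[CS77]{CS77}
S.~Chatterjee and E.~Seneta.
Towards consensus: some convergence theorems on repeated averaging.
\emph{Journal of Applied Probability}, 14, 1977.

\bibitem[DeG74]{DeG74}
M.~H. DeGroot.
Reaching a consensus.
\emph{Journal of the American Statistical Association}, 69:118--121, 1974.

\bibitem[ER94]{ER94}
J.-M. Esteban and D.~Ray.
On the measurement of polarization.
\emph{Econometrica}, 62:819--851, 1994.

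\bibitem[Gen26]{Gen26}
Consensus via generating sets in multi-agent opinion dynamics under changing
influence, bias, and partial synchrony.
Preprint, arXiv:2612.29749, 2026.

\bibitem[HT13]{HT13}
J.~M. Hendrickx and J.~N. Tsitsiklis.
Convergence of type-symmetric and cut-balanced consensus seeking systems.
\emph{IEEE Transactions on Automatic Control}, 58, 2013.

\bibitem[Mor05]{Mor05}
L.~Moreau.
Stability of multiagent systems with time-dependent communication links.
\emph{IEEE Transactions on Automatic Control}, 50:169--182, 2005.

\bibitem[PCC20]{PCC20}
A.~V. Proskurnikov, G.~Calafiore, and M.~Cao.
Recurrent averaging inequalities in multi-agent control and social dynamics
modeling. \emph{Annual Reviews in Control}, 49, 2020.

\bibitem[PRTV24]{PRTV24}
J.~Paz, C.~Rocha, L.~Tob\'on, and F.~Valencia.
Consensus in models for opinion dynamics with generalized-bias.
arXiv:2409.10809, 2024.

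\bibitem[Son08]{Son08}
I.~M. Sonin.
The decomposition-separation theorem for finite nonhomogeneous Markov chains and
related problems. In \emph{Markov Processes and Related Topics}, IMS
Collections~4, 2008.

\bibitem[Ste13]{Ste13}
J.~Steinberger.
The distinguishability of product distributions by read-once branching programs.
In \emph{CCC}, 2013.

\bibitem[SVW17]{SVW17}
T.~Steinke, S.~Vadhan, and A.~Wan.
Pseudorandomness and Fourier-growth bounds for width-3 branching programs.
\emph{Theory of Computing}, 13(12):1--50, 2017.

\bibitem[TN12]{TN12}
B.~Touri and A.~Nedi\'c.
On approximations and ergodicity classes in random chains.
\emph{IEEE Transactions on Automatic Control}, 57, 2012.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{The Variation Bound}

Conditioning on an atom of $\F_\sigma$ and shifting time makes $[\sigma,\tau]$
rooted. This preserves the width bound and the drifts from time $\sigma$ on, and
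$N$ and $V_\delta$ are the averages of their conditional versions. A subinterval
inherits the width bound, and $V_\delta$ is additive over consecutive intervals.

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Add the constant sequence $z^0\equiv M_0$. By Jensen's inequality, each process
\[
Y_r^j=|M_r-z_r^j|+\sum_{q<r}\bigl(a_q+|z^j_{q+1}-z^j_q|\bigr),
\qquad 0\le j\le G,
\]
is a submartingale. On an atom of $\F_{\tau_p}$ where $\tau_p<\tau$, some fixed
$j$ has $M_{\tau_p}=z^j_{\tau_p}$. For that $j$, the triangle inequality gives
$|M_{\tau_{p+1}}-M_{\tau_p}|\le Y^j_{\tau_{p+1}}-Y^j_{\tau_p}$. The increments
for the other indices have non-negative conditional expectation, by optional
sampling. Summing over the atoms and over $p$,
\[
\sum_p\E|M_{\tau_{p+1}}-M_{\tau_p}|
\le\sum_{j=0}^G\E[Y^j_\tau-Y^j_0]
\le\sum_{j=0}^G\bigl(N[0,\tau]+2\tv(z^j)\bigr).
\]
The drift terms in the costs of the pieces add up to at most $N[0,\tau]$.
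\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Write $N=N[0,\tau]$, and let $Q_r$ be the quantile function of
$M_{r\wedge\tau}$. For $\theta\in[0,1]$ put
\[
\Lambda_r(\theta)=\int_0^\theta Q_r(u)\,du
=\max_{c\in[0,1]}\bigl(\theta c-\E(c-M_{r\wedge\tau})^+\bigr).
\]
The second equality holds because
$\int_0^1(c-Q_r)^+\ge\int_0^\theta(c-Q_r)$, with equality when $c$ is a
$\theta$-quantile. Applying Jensen's inequality for each $c$ gives
\[
\Lambda_{r+1}(\theta)\le\Lambda_r(\theta)+\E[a_r\one\{r<\tau\}].
\]
Also $|\Lambda_R(\theta)-\Lambda_0(\theta)|\le\E|M_\tau-M_0|$, since $M_0$ is
constant. The total variation of a sequence is twice the sum of its increases
minus its net change. Hence $r\mapsto\Lambda_r(\theta)$ has total variation at
most $2N$.

Let $G=4k$, and for $1\le j\le G$ let
\[
z_r^j=G\bigl(\Lambda_r(j/G)-\Lambda_r((j-1)/G)\bigr)
\]
be the average of $Q_r$ over the $j$th block of length $1/G$. Then
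$\tv(z^j)\le4GN$.

Fix $0<r<\mu$. Among the at most $k$ values of $M_r$ on $\{\tau>r\}$, some value
$x$ has $\Prob(M_r=x,\ \tau>r)\ge1/(2k)=2/G$. So $Q_r=x$ on an interval of length
$2/G$, which contains the interior of a block. Thus $x=z_r^j$ for some $j$.
It follows that the pieces in Lemma~\ref{lem:cut} have width at most $k-1$. Their
costs sum to at most $(G+2+8G^2)N\le134k^2N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
We use induction on $k$. If $k=0$, then $\tau\le\sigma+1$, so $V_\delta\le N$.
Let $k\ge1$. We may assume that the interval is rooted. Write $N=N[0,\tau]$,
$\ell=\ell(\delta)$ and $M^*=\max_{r\le\tau}|M_r-M_0|$.

Doob's inequality for the submartingale $|M_r-M_0|+\sum_{q<r}a_q$, stopped at
$\tau$, gives $\Prob(M^*>u)\le N/u$. Therefore
\[
S:=\E\bigl[M^*\one\{M^*>\delta/2\}\bigr]
=\frac\delta2\,\Prob\Bigl(M^*>\frac\delta2\Bigr)
+\int_{\delta/2}^1\Prob(M^*>u)\,du\le\ell N .
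\]
Let $\sigma_0=\tau\wedge\inf\{r:|M_r-M_0|>\delta/2\}$. Only the last step of
$[0,\sigma_0]$ can be longer than $\delta$. If it is, then $M^*>\delta/2$, and
its length is at most $2M^*$. Hence $V_\delta[0,\sigma_0]\le2S$.

We cut the remainder at conditional medians of $\tau$. Given $\sigma_p$, let
$\mu_p$ be the least integer $r$ with
$\Prob(\tau\le r\mid\F_{\sigma_p})\ge1/2$, and put
$\sigma_{p+1}=\tau\wedge\mu_p$. This is a stopping time, because
$\mu_p\ge\sigma_p$ is $\F_{\sigma_p}$-measurable. On $\{\sigma_p<\tau\}$ we have
$\sigma_{p+1}>\sigma_p$ and
$\Prob(\sigma_{p+1}=\tau\mid\F_{\sigma_p})\ge1/2$. The events
$\{\sigma_p<\tau=\sigma_{p+1}\}$ are disjoint and imply $M^*>\delta/2$. Thus
\[
\sum_p\E\bigl[|M_{\sigma_p}-M_0|\,\one\{\sigma_p<\tau\}\bigr]
\le2\sum_p\E\bigl[|M_{\sigma_p}-M_0|\,\one\{\sigma_p<\tau=\sigma_{p+1}\}\bigr]
\le2S .
\]
Bound each nontrivial increment $|M_{\sigma_{p+1}}-M_{\sigma_p}|$ by the
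distances of its endpoints from $M_0$. Each endpoint before $\tau$ is used at
most twice, and the endpoint $\tau$ contributes at most $S$ in expectation. So
\[
\sum_pN[\sigma_p,\sigma_{p+1}]\le5S+N\le6\ell N .
\]
On each atom of $\F_{\sigma_p}$, Lemma~\ref{lem:width} applies to
$[\sigma_p,\sigma_{p+1}]$, by the minimality of $\mu_p$. Applying the induction
hypothesis to the resulting pieces gives
\[
V_\delta[0,\tau]\le2\ell N+C_{k-1}\ell^{k-1}\cdot134k^2\cdot6\ell N
\le C_k\ell^kN.\qedhere
\]
\end{proof}

\subsection{Comparison and Transfer}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Put $b=1-\omega(D)>0$, $C=8(n+1)C_{n-2}/b$ and $w_m=\omega(2^{-m})$. Splitting
the integral~\eqref{eq:J} into dyadic intervals shows that
$\sum_{m\ge1} w_mm^{n-3}<\infty$. Summation by parts then shows that
\begin{equation}\label{eq:series}
\sum_{m\ge0}(w_m-w_{m+1})(m+4)^{n-2}<\infty .
\end{equation}
Choose $m_0$ so that the sum over $m\ge m_0$ is at most $\eps/(2C)$, and put
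$\delta=2^{-m_0}$.

\emph{The walk.} Define stochastic matrices $\widetilde W^t$ by setting, for
$j\ne l$,
\[
\widetilde W^t_{lj}=
\begin{cases}
W^t_{lj}\,\beta^t_{lj}&\text{if }|d^t_{lj}|>\delta,\\
W^t_{lj}&\text{otherwise}.
\end{cases}
\]
Then $bW^t_{lj}\le\widetilde W^t_{lj}\le W^t_{lj}$ for $j\ne l$, and
$\widetilde W^t_{ll}\ge1/n$. Let $R=T-s$. In what follows, $t$ stands for
$T-r-1$. Let $X_0=i$, and let the Markov chain $(X_r)_{r\le R}$ move from $X_r$
to $X_{r+1}$ according to $\widetilde W^t$. Use its natural filtration, and set
\[
M_r=B^{T-r}_{X_r},\qquad X=X_R,\qquad
h_l^t=\sum_{j:\,|d^t_{lj}|>\delta}W^t_{lj},\qquad
H=n\sum_{r<R}h^t_{X_r}.
\]
We have $\widetilde W^t_{ll}\le W^t_{ll}+h_l^t\le W^t_{ll}e^{nh_l^t}$. So
$W^t_{lj}\ge e^{-nh^t_l}\widetilde W^t_{lj}$ for all $l$ and $j$. Multiplying
along a path and summing over the paths from $i$ to $j$ proves (c).

\emph{Its variation.} Let $A=\E\sum_{r<R}a_r$, which is finite. Apply
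Lemma~\ref{lem:cut} to the two sequences $\min B^{T-r}$ and $\max B^{T-r}$. Their
total variations sum to $\spr(B^s)-\spr(B^T)$, so the pieces have total cost at
most $4(\Gamma+A)$. They have width at most $n-2$. By Theorem~\ref{thm:var},
\begin{equation}\label{eq:V}
V_u[0,R]\le4C_{n-2}\,\ell(u)^{n-2}(\Gamma+A)\qquad(0<u\le1).
\end{equation}
Given $X_r=l$, the increment of $M$ equals $\xi_j=B_j^t-B_l^{t+1}$ when the walk
moves to $j$. Since $d^t_{lj}=\xi_j-\xi_l$, we have
$\psi_u(d^t_{lj})\le2\psi_{u/2}(\xi_j)+2\psi_{u/2}(\xi_l)$. Using
$\widetilde W^t_{ll}\ge1/n$, we get
\[
b\sum_jW^t_{lj}\,\psi_u(d^t_{lj})
\le2(n+1)\sum_j\widetilde W^t_{lj}\,\psi_{u/2}(\xi_j).
\]
Together with~\eqref{eq:V}, this gives
\begin{equation}\label{eq:v}
v(u):=\E\sum_{r<R}\sum_jW^t_{X_rj}\,\psi_u(d^t_{X_rj})
\le C\,\ell(u/2)^{n-2}(\Gamma+A).
\end{equation}

\emph{Its drift.} By~\eqref{eq:update}, on $\{X_r=l\}$,
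\[
\E[M_{r+1}-M_r\mid\F_r]
=\sum_{j:\,|d^t_{lj}|\le\delta}W^t_{lj}\,(1-\beta^t_{lj})\,d^t_{lj}.
\]
For $|d|\le\delta$, monotonicity of $\omega$ and $w_m\to0$ give
\[
\omega(|d|)\,|d|\le\sum_{m\ge m_0}(w_m-w_{m+1})\,\psi_{2^{-m-1}}(d).
\]
As $\ell(2^{-m-2})\le m+4$, it follows from~\eqref{eq:v} and the choice of $m_0$
that
\[
A\le\sum_{m\ge m_0}(w_m-w_{m+1})\,v(2^{-m-1})\le\frac\eps2(\Gamma+A).
\]
Hence $A\le\eps\Gamma$. This proves (a), since $|\E M_R-M_0|\le A$. Finally,
\[
\E H\le\frac{n\,v(\delta)}{\delta}
\le\frac{2nC\,\ell(\delta/2)^{n-2}}{\delta}\,\Gamma,
\]
which proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
The map $B\mapsto1-B$ sends runs to runs. Every estimate below for a minimum
therefore has a counterpart for a maximum.

\emph{Ergodic influences.} Suppose that an $\omega$-run with initial spread
$D<1$ has extreme limits $L<U$. We show that $\I$ is not ergodic. Put
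$\eta_s=\spr(B^s)-(U-L)$, which tends to $0$. For $T\ge s$, apply
Lemma~\ref{lem:comp} with $\eps=1/2$ to an agent $i$ with $B^T_i=\min B^T$.
Since $B_X^s-B_i^T\ge-\eta_s$, part (a) gives
\[
\Gamma\le\E[B_X^s-B_i^T]+3\eta_s\le\Gamma/2+3\eta_s ,
\]
so $\Gamma\le6\eta_s$. By (c),
\[
1-(P^{T,s}B^s)_i\ge\E\bigl[e^{-H}(1-B_X^s)\bigr]\ge1-\E B_X^s-\E H .
\]
With (a), (b) and $B_i^T\le L$, this yields
$\min P^{T,s}B^s\le L+(3+6K)\eta_s$. Symmetrically,
$\max P^{T,s}B^s\ge U-(3+6K)\eta_s$. These bounds hold for all $T\ge s$. So for
large $s$ the classical run from $B^s$ does not reach consensus.

\emph{Non-ergodic influences.} Let $(y^t)$ be a classical run with extreme
limits $L<U$, and let $0<c<1/4$. For a large $s$, start an $\omega$-run at
\[
B^s=c+(1-2c)\,\frac{y^s-\min y^s}{\spr(y^s)} .
\]
Put $\zeta_s=\spr(y^s)/(U-L)-1$, which tends to $0$. By linearity, for every
$T\ge s$ some agent $i$ has $(P^{T,s}B^s)_i\le c+\zeta_s$.

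Apply Lemma~\ref{lem:comp} to this agent with $D=1-2c$ and $\eps=c/4$, and note
that $\Gamma\le2$. Suppose that $B_i^T>2c$. Then $Z=B_X^s-c\in[0,1]$ has
$\E Z\ge c/2$ by (a). By (b) and Markov's inequality,
$\Prob(H>8K/c)\le c/4$. So (c) gives
\[
\zeta_s\ge\E[Ze^{-H}]\ge\frac c4\,e^{-8K/c}.
\]
The right side does not depend on $s$ or $T$, so we can fix $s$ for which this
inequality is false. Then $\min B^T\le2c$ for all $T\ge s$, and symmetrically
$\max B^T\ge1-2c$. As $c$ was arbitrary, $\I$ is $\omega$-polarizing.
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
For $0\le\eps<1/2$ define non-decreasing functions $(0,1)\to[0,\infty]$ by
\[
g_0^\eps=\omega,\qquad
g_{k+1}^\eps(d)=\frac14\int_0^d\one\{u>\eps\}\,\min\{g_k^\eps(u),1\}\,\frac{du}u .
\]
Fix $\eps>0$. We claim that for every $k$ some level-$k$ move satisfies
\begin{equation}\label{eq:claim}
f(d)\le d/2\quad\text{and}\quad\Delta(d)\ge g_k^\eps(d)
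\qquad\text{for all }d\in[\eps,1-\eps].
\end{equation}
At level $0$ this holds because $\Delta=-\ln(1-\omega)\ge\omega$.

Assume~\eqref{eq:claim} at level $k$. For $d_0\in[\eps,1-\eps]$ put
$d_{p+1}=d_p-f(d_p)$ and $q_p=f(d_p)/d_p$. Since $f$ has a positive minimum on
$[\eps/2,1-\eps]$, there is a single $\nu$ with $d_\nu\le\eps/2\le d_0/2$ for all
such $d_0$. By~\eqref{eq:rec}, the level-$(k+1)$ move with this $\nu$ satisfies
the first inequality in~\eqref{eq:claim}. Its distortion at $d_0$ is
\[
\Bigl|\sum_{p<\nu}\ln\frac{1-q_p}{1-\lambda}\Bigr|
=\sum_{p<\nu}\Bigl|\ln\frac{1-q_p}{1-\lambda}\Bigr|
\ge\sum_{p<\nu}|q_p-\lambda| ,
\]
because all the terms have the same sign by~\eqref{eq:sign}. If $d_p\ge\eps$,
then $q_p\le1/2$, so $\ln(d_p/d_{p+1})\le2q_p$. Using
$1-e^{-x}\ge\frac12\min\{x,1\}$, we get for these $p$
\[
|q_p-\lambda|\ge q_p\bigl(1-e^{-\Delta(d_p)}\bigr)
\ge\frac14\min\{g_k^\eps(d_p),1\}\ln\frac{d_p}{d_{p+1}}
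\ge\frac14\int_{d_{p+1}}^{d_p}\min\{g_k^\eps(u),1\}\,\frac{du}u .
\]
The intervals $[d_{p+1},d_p]$ with $d_p\ge\eps$ cover $[\eps,d_0]$. This proves
the claim.

By monotone convergence, $g_k^\eps\uparrow g_k^0$ as $\eps\downarrow0$. Suppose
that $g^0_{n-2}$ is finite at some point. Whenever $g^0_{k+1}$ is finite
somewhere, the monotone function $g_k^0$ tends to $0$ at $0$, and in particular
is finite near $0$. Hence $g_0^0,\dots,g^0_{n-3}$ are all below $1$ near $0$. For
small $d$, Tonelli's theorem then gives
\[
g^0_{n-2}(d)=\frac{4^{2-n}}{(n-3)!}\int_0^d\frac{\omega(u)}u\ln^{n-3}\frac du\,du .
\]
This is infinite because $J_n(\omega)=\infty$, a contradiction. So
$g^0_{n-2}\equiv\infty$. Choose $0<\eps\le1/m$ with $g^\eps_{n-2}(1/m)\ge m$ and
apply~\eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (1) is Proposition~\ref{prop:transfer}. Suppose that $J_n(\omega)=\infty$,
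and let $(\lambda_m,f_m)$ describe the move given by Lemma~\ref{lem:amp}. In the
\emph{ideal phase} $m\ge3$, agent $0$ makes this move $R_m$ times towards agent
$1$, with the other $n-2$ agents as helpers. Then every helper copies agent $1$.
We take
\[
R_m=\lceil1/\lambda_m\rceil\ \text{ for even }n,\qquad
R_m=\lceil me^{-m}/\lambda_m\rceil\ \text{ for odd }n .
\]
Let $d\le1-1/m$ and $d^*$ be the distances between agents $0$ and $1$ before and
after the ideal phase. Then $d^*$ is also the final spread. Call an update
\emph{fast} if always $d^*\le d/2+1/m$, and \emph{slow} if
$d^*\ge d-(m+1)e^{-m}$ whenever $d\ge1/2$.

\emph{Even $n$.} The classical update is fast, since
$(1-\lambda_m)^{R_m}\le1/e$. By~\eqref{eq:sign}, a biased move reduces the
distance by at most $e^{-m}\lambda_m$ as long as the distance is at least $1/m$.
Since $R_m\lambda_m\le2$ and $1/2-2e^{-m}\ge1/m$, the biased update is slow.

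\emph{Odd $n$.} By~\eqref{eq:sign}, $f_m(u)\ge e^m\lambda_mu$ on $[1/m,1-1/m]$.
If the distance stayed at least $1/m$ throughout the biased phase, it would end
at most at $\exp(-e^m\lambda_mR_m)\le e^{-m}<1/m$, which is absurd. So the biased
update is fast. Since $f_m(u)<u$, we also have $\lambda_m\le e^{-m}$. Hence
$R_m\lambda_m\le(m+1)e^{-m}$, and the classical update is slow.

\emph{Removing the copies.} Under either update, listening and copying are
continuous self-maps of the compact set of configurations of spread at most
$1-1/m$. On this set, each listening step multiplies the distance between the two
agents by at most $(1+\omega(1-1/m))/2<1$. So repeated listening converges
uniformly to copying. An ideal phase has finitely many steps. We can therefore
replace each copy by finitely many listening steps so that, under both updates
and from every configuration in this set, each final belief is within $e^{-m}$
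of its ideal value. Let $\I$ be the concatenation of the resulting phases
$m=3,4,\dots$. Agent $1$ never listens.

Take a run of the fast update with initial spread below $1$, and let $S_m$ be
its spread at the start of phase $m$. For all large $m$ we have $S_m\le1-1/m$,
and so
\[
S_{m+1}\le S_m/2+1/m+2e^{-m}.
\]
Thus $S_m\to0$, and $\I$ is consensual for the fast update.

For the slow update, fix $0<c<1/4$ and choose $m_0\ge1/c$ with
$\sum_{m\ge m_0}(m+2)e^{-m}\le c/2$. Start at phase $m_0$, with agent $0$ at
$c/2$ and all other agents at $1-c/2$. By induction, at the start of each later
phase the distance between agents $0$ and $1$ is at least $1-3c/2>1/2$. Hence
$\min B^t\le c$ at these times, and at all times by monotonicity. Also
$\max B^t=1-c/2$. So $\I$ is polarizing for the slow update. This proves (2)
and~(3).
\end{proof}

\subsection{The Remaining Statements}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
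Condition (3) makes every $J_n(\omega)$ finite. Conversely, if
$J_n(\omega)<\infty$, the part of~\eqref{eq:J} over $[u,\sqrt u]$ tends to $0$
with $u$. That part is at least $\omega(u)\bigl(\frac12\ln(1/u)\bigr)^{n-2}$. So
(3) holds exactly when all $J_n(\omega)$ are finite. If one of them is infinite,
so are all later ones, which include both parities. The result follows from
Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Suppose that an $\omega$-run with initial spread $D<1$ has extreme limits $L<U$.
Put $b=1-\omega(D)$ and $\eta_s=\spr(B^s)-(U-L)$. Fix $T\ge s$ and an agent $i$
with $B_i^T=\min B^T$. Define $R$, $t$, $X_r$ and $M_r$ as in the proof of
Lemma~\ref{lem:comp}, but let the walk use $W^t$ itself. On $\{X_r=l\}$,
\begin{equation}\label{eq:three}
\E[M_{r+1}-M_r\mid\F_r]=\sum_jW^t_{lj}\,\omega(|d^t_{lj}|)\,d^t_{lj}
\le(1-b)\sum_{j:\,d^t_{lj}>0}W^t_{lj}\,d^t_{lj}.
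\end{equation}
Let $p$ be the probability that $M_r=\max B^{T-r}$ for some $r\le R$. Let $\tau$
be the first such $r$, or $R$ if there is none, and put
$Z=\E[M_\tau-\min B^s]$. Then $Z\ge(U-L)p$, so $\spr(B^s)\,p\le Z+\eta_s$.

Sum~\eqref{eq:three} over $r<\tau$ and take expectations. The terms with
$B_j^t=\max B^t$ contribute at most $(1-b)\spr(B^s)\,p$. In any other term, $l$
is the lowest agent and $j$ is the middle agent at time $t$. At time $t+1$, agent
$l$ is then at least $bW^t_{lj}d^t_{lj}$ above $\min B^t$. The other two agents
are at least $d^t_{lj}/3$ above it, by their self-weights. So
$W^t_{lj}d^t_{lj}\le3(\min B^{t+1}-\min B^t)/b$, and these terms contribute at
most $3\eta_s/b$ in total. Since $M_0-\min B^s\le\eta_s$, we obtain
\[
Z\le\eta_s+3\eta_s/b+(1-b)(Z+\eta_s),
\]
and hence $Z\le5\eta_s/b^2$. Moreover $M_R\le M_\tau+\eta_s$. Therefore
\[
\min P^{T,s}B^s\le\E M_R\le L+6\eta_s/b^2 .
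\]
Symmetrically, $\max P^{T,s}B^s\ge U-6\eta_s/b^2$. These bounds hold for all
$T\ge s$, so taking $s$ large shows that $\I$ is not ergodic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Since self-weights are positive, the sets $\{i:B_i^t=0\}$ and $\{i:B_i^t=1\}$ can
only shrink. If the spread is always $1$, neither set ever becomes empty, and
(2) holds. Otherwise the spread is below $1$ at some time. If $\I$ is ergodic,
Theorem~\ref{thm:main}(1) then shows that all beliefs converge to one value.
Unless that value is borderline, all agents eventually share a bin, and
$\rho(B^t)=0$ from then on.

Conversely, a non-ergodic influence is $\omega$-polarizing. Take $c$ smaller than
the lengths of the first and last bins. The corresponding run has spread below
$1$, does not reach consensus, and occupies both of these bins at all times.
Since $\rho$ takes finitely many values, $\inf_t\rho(B^t)>0$.
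\end{proof}

\end{document}
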